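# Fully Bayesian Inference of Additive Causal Effects with Exact Randomization Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of experiments usually rest on an outcome model, and methods that replace this model with a randomization distribution are not fully Bayesian. We show that the two approaches can be reconciled for additive treatment effect models. For each $n\ge10$, we construct an improper prior on the $n$ baseline outcomes under which every Bayes factor against the true effect has randomization expectation at most one. This holds for every fixed population, every prior on the effect, and every exchangeable design, provided effects are at most $e^n$ in size.

The same prior satisfies a Bernstein–von Mises theorem for linear effect models, under regularity conditions on the design and the effect prior. Its credible intervals are asymptotically valid along every tight sequence of populations. They attain the semiparametric efficiency bound when the populations are sampled from any density with finite Fisher information.

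For a constant effect of a binary treatment, we show that impropriety and some restriction on the effect are necessary, and we determine how the propensity score must enter any smooth valid prior. Proper priors attain the guarantee up to a factor arbitrarily close to one. The efficient prior is an existence result with impractical constants. We also give a less efficient Gaussian prior with explicit constants.

## 1 Introduction

Randomization-based inference treats potential outcomes as fixed and derives its error guarantees from the assignment mechanism. Bayesian causal inference places a prior on the potential outcomes and conditions on the data (Rubin, 1978). The assignment mechanism then cancels from the posterior, whose reliability appears to depend entirely on the outcome model. How randomization should enter a Bayesian analysis has long been debated (Robins and Ritov, 1997; Li et al., 2023).

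Huch et al. (2025) propose *Bayesian randomization inference* (BRI), which extends the approach of Leavitt (2023). The analyst specifies only a treatment effect model, and the randomization distribution of a chosen statistic serves as the likelihood. They prove a Bernstein–von Mises theorem for this procedure. They also point out that neither BRI nor Leavitt's method is fully Bayesian. The coverage guarantee of BRI is asymptotic, and its precision depends on the statistic.

Their work raises a basic question. Can one analysis follow Bayes' rule on the complete data, carry a finite-sample guarantee from randomization alone, and lose no information asymptotically?

We show that it can when effects are additive. Call a prior on the baseline outcomes *randomization valid* if all its Bayes factors against the true effect are e-values, meaning that they have expectation at most one, for every fixed population. We prove the following.

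1. **Necessary conditions (Theorem 1).** Consider a constant effect $\theta$ of a binary treatment $a$ with propensity scores $\pi$. Every smooth valid prior has a likelihood of the form $g\{y-\theta(a-\pi)\}$, where $g$ is superharmonic for the covariance of the design. No proper prior is valid. If $\theta$ ranges over all of $\mathbb R$, every valid likelihood is flat.
2. **Exact validity (Theorem 2).** For each $n\ge10$, one prior is valid for all exchangeable designs and all additive models with effects bounded by $e^n$. Its density is the exponential of a negative kernel entropy plus a small correction.
3. **Efficiency (Theorems 3 and 4).** For linear effect models with regular designs and effect priors, the posterior from this same prior is asymptotically Gaussian along every tight sequence of populations, and its credible intervals are calibrated or conservative. For populations sampled from a density with finite Fisher information, it is as precise as if that density were known up to location.

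Bayes factors are generally not e-values when there are nuisance parameters (Ramdas and Wang, 2025; Chugg et al., 2026). There are two main exceptions. One tailors the null prior to a specific alternative (Grünwald et al., 2024), and so does not supply one joint prior for all comparisons. The other uses right Haar priors in group-invariant models (Hendriksen et al., 2021; Pérez-Ortiz et al., 2024). Lindon et al. (2024) apply the latter to experiments, with exact guarantees under Gaussian errors and asymptotic ones otherwise. Bayesian quantities can also be used within randomization tests (Ding and Guo, 2023), but the output is then a test and not a posterior. Priors that depend on the propensity score have been motivated by asymptotic bias and by prior dogmatism (Ray and van der Vaart, 2020; Linero, 2021). To our knowledge, no informative Bayesian likelihood was previously known to be randomization valid for arbitrary real outcomes.

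Several ingredients are classical. Adaptation to an unknown outcome density goes back to Stein (1956) and Bickel (1982). See Athey et al. (2023) for experiments and Chae et al. (2019) for a Bayesian result under independent symmetric errors. Wolsztynski et al. (2005) estimate regression parameters by minimizing a kernel entropy of residuals. Superharmonic priors and recurrence are central to admissibility theory (Brown, 1971; Stein, 1981). Our main contribution is to make an efficient prior *exactly* superharmonic for random assignment, at every population. The proof uses the sharp permanent inequality of Bristiel and Caputo (2024).

Section 2 sets up the framework, and Section 3 gives the necessary conditions and the construction. Section 4 states the main results, and Section 5 discusses their limits. Proofs are in Appendix A and extensions are in Appendix B.

## 2 Basic Framework

### 2.1 Problem Setup and Assumptions

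Unit $i\in\{1,\dots,n\}$ receives treatment $a_i\in\mathcal A\subseteq\mathbb R$ and has real potential outcomes $y_i(\cdot)$. We observe $a=(a_i)$ and $y=(y_i(a_i))$. Two assumptions hold throughout.

**Assumption 1.** (*Known Assignment Mechanism*) The potential outcomes are fixed, and $a$ is drawn from a known distribution $\mathrm P$ that does not depend on them.

**Assumption 2.** (*Additive Effects*) For a known measurable function $\tau$, we have $y_i(\cdot)=x_i+\tau_\theta(\cdot)$ for some $\theta\in\Theta\subseteq\mathbb R^d$ and $x\in\mathbb R^n$.

We call $x$ the *population* and write $\tau_\theta(a)$ for the vector $(\tau_\theta(a_i))$. The constant effect model has $\mathcal A=\{0,1\}$ and $\tau_\theta(a)=\theta a$. Multi-arm and dose–response models are also covered. Expectations are over the assignment unless stated otherwise.

### 2.2 Model Structure

The pair $(\theta,x)$ determines all potential outcomes. Give it the prior $\Pi(d\theta)\,g_\theta(x)\,dx$, where $\Pi$ is a probability measure and $g_\theta(x)\in(0,\infty)$ is jointly measurable. We allow $g_\theta$ to be improper.

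The joint measure of $(\theta,a,y)$ is $\Pi(d\theta)\,\mathrm P(da)\,g_\theta\{y-\tau_\theta(a)\}\,dy$. Bayes' rule therefore gives

$$
\Pi(d\theta\mid a,y)\propto L(\theta)\,\Pi(d\theta),\qquad L(\theta):=g_\theta\{y-\tau_\theta(a)\}.
$$

This posterior conditions on all the data and uses them once. The Bayes factor against the value $\theta$ is

$$
B_\Pi(\theta):=\frac{\int L\,d\Pi}{L(\theta)},
$$

which is also the ratio of prior to posterior density at $\theta$.

### 2.3 Randomization Validity

**Definition 1.** The family $(g_\theta)$ is *randomization valid*, or simply *valid*, if $\mathbb E_{\theta,x}B_\Pi(\theta)\le1$ for all $\theta\in\Theta$, all $x\in\mathbb R^n$, and all $\Pi$.

**Proposition 1.** *The following are equivalent.*

*(a) The family $(g_\theta)$ is valid.*

*(b) For all $\theta,\theta',x$,*

$$
\mathbb E\,g_{\theta'}\{x+\tau_\theta(a)-\tau_{\theta'}(a)\}\le g_\theta(x).\tag{1}
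$$

*(c) For all $\theta,\theta',x$, all $k\ge1$, and all $t>0$, the product of $L(\theta')/L(\theta)$ over $k$ independent repetitions under $(\theta,x)$ is at least $t$ with probability at most $1/t$.*

Part (c) is the universal bound on misleading evidence (Royall, 1997). Validity is thus exactly what is needed for that bound to survive the pooling of experiments. Part (b) is the central condition of van Erven et al. (2015), imposed at every population.

Validity also makes the prior–posterior ratio construction of Waudby-Smith and Ramdas (2020) and Grünwald (2023) available, despite the $n$ nuisance parameters.

**Corollary 1.** *Suppose $(g_\theta)$ is valid and the posterior is proper. Then $\{\theta:B_\Pi(\theta)<1/\alpha\}$ has posterior probability at least $1-\alpha$, and it has randomization coverage at least $1-\alpha$ for every $(\theta,x)$. If valid likelihoods from independent experiments with a common $\theta$ are multiplied in sequence, the resulting sets cover $\theta$ simultaneously with probability at least $1-\alpha$.*

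## 3 Superharmonic Priors

Condition (1) says that the prior density is superharmonic for a family of random walks whose steps are generated by the design.

### 3.1 Necessary Conditions

**Theorem 1.** *Consider the constant effect model under any design with at least two possible assignments. Let $\pi:=\mathbb Ea\in[0,1]^n$, and let $(g_\theta)$ be valid.*

*(a) If $\Theta$ is an open interval and $(\theta,x)\mapsto g_\theta(x)$ is twice continuously differentiable, then $g_\theta(x)=g(x+\theta\pi)$ for some function $g$. Moreover,*

$$
L(\theta)=g\{y-\theta(a-\pi)\},\qquad \operatorname{tr}\{\operatorname{Var}(a)\nabla^2g\}\le0.
$$

*(b) If $\Theta$ has at least two points, then no $g_\theta$ is integrable.*

*(c) If $\Theta=\mathbb R$, then $L$ is constant in $\theta$ for every $y$ and every possible $a$.*

Part (a) identifies the role of the propensity score. The prior must make $\theta$ independent of $x+\theta\pi$, the vector of outcomes averaged over the design. For an exchangeable design the entries of $\pi$ are equal, so this independence holds whenever $g_\theta$ is free of $\theta$ and invariant under a common shift of all coordinates.

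By parts (b) and (c), an informative valid analysis needs an improper prior and some restriction on the effect.

### 3.2 The Entropy Prior

Adding independent noise to a distribution increases its entropy. This suggests the prior density $\exp(-n\times\text{entropy of the population})$. We regularize it as follows. Set

$$
\varepsilon:=n^{-1/40},\qquad \beta:=\frac{\log n!}{n\log n},\qquad b:=(1-\varepsilon)\beta,
$$

so that $b\to1$. Let $K(t):=\frac{315}{256}(1-t^2)_+^4$, which is an even $C^3$ probability density, and define

$$
\gamma(t):=\varepsilon^{-1}K(t/\varepsilon),\qquad p_x(z):=\frac1n\sum_{i=1}^n\gamma(z-x_i).
$$

The regularized negative entropy of a density $p$ is $\Psi(p):=\int\Phi\{p(z)\}\,dz$, where

$$
\Phi(t):=\begin{cases}0,&t\le\varepsilon,\\[2pt](t+\varepsilon)\log\dfrac{t+\varepsilon}{2\varepsilon}-(t-\varepsilon),&t>\varepsilon.\end{cases}
$$

The main term of the prior is $G_n(x):=\exp\{nb\,\Psi(p_x)\}$.

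Very dispersed populations require a correction. Let $u_n(x)$ be the average, over ordered 8-tuples $(i_1,\dots,i_8)$ of distinct indices, of

$$
\Big\{1+(40e^n)^{-2}\sum_{k=1}^4(x_{i_{2k-1}}-x_{i_{2k}})^2\Big\}^{-1/2}.
$$

**Definition 2.** The *entropy prior* with constant $A>0$ uses, for every $\theta$, the density

$$
g_n(x):=G_n(x)+Ae^{5n}u_n(x).
$$

This density is positive, continuous, and bounded, so the posterior of $\theta$ is always proper. It is invariant under permutations and common shifts of the coordinates.

## 4 Theoretical Results

### 4.1 Theoretical Setup & Assumptions

The finite-sample result uses two further assumptions.

**Assumption 3.** (*Exchangeable Design*) The distribution of $a$ is invariant under permutations of the units.

**Assumption 4.** (*Bounded Effects*) We have $|\tau_\theta(t)|\le e^n$ for all $\theta\in\Theta$ and $t\in\mathcal A$.

Assumption 3 covers complete randomization with any arm sizes, as well as independent and identically distributed assignments.

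For the asymptotic results, we consider a deterministic sequence of populations $x^{(n)}\in\mathbb R^n$ with empirical distribution functions $F_n$, and a fixed true value $\theta^*$.

**Assumption 5.** (*Linear Effects*) We have $\tau_\theta(\cdot)=\theta^\top w(\cdot)$ for a fixed bounded $w:\mathcal A\to\mathbb R^d$. With $w_i:=w(a_i)-n^{-1}\sum_jw(a_j)$, the matrix $\Sigma_n:=n^{-1}\sum_iw_iw_i^\top$ converges in probability to a nonrandom positive definite $\Sigma$.

**Assumption 6.** (*Effect Prior*) The prior $\Pi$ is fixed and has a density on $\mathbb R^d$ that is continuous and positive at $\theta^*$.

**Assumption 7.** (*Tightness*) The sequence $(F_n)$ is tight.

Assumption 7 requires no moments, smoothness, or random sampling. If $\Theta$ is bounded, Assumption 5 implies Assumption 4 for all large $n$.

### 4.2 Exact Validity

Let $\sigma$ be a uniform random permutation. For $v\in\mathbb R^n$, write $v_\sigma:=(v_{\sigma(i)})$ and

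$$
s^2(v):=\frac1{n^2}\sum_{j,k}\min\Big\{\frac{(v_j-v_k)^2}{\varepsilon^2},1\Big\}.
$$

**Lemma 1.** *There are universal constants $C,c>0$ such that, for all $n\ge10$ and $x,v\in\mathbb R^n$,*

$$
\mathbb E\,G_n(x+v_\sigma)\le G_n(x)\exp\Big[s^2(v)\big\{Cn^{5/8}\log n-cn^{3/4}\min(\Psi(p_x),1)^2\big\}\Big].
$$

Both terms in the exponent are proportional to $s^2(v)$. The gain can therefore absorb the error even for arbitrarily small steps, which an exact inequality requires.

**Theorem 2.** *There is a universal constant $A$ such that, for every $n\ge10$, the entropy prior satisfies*

$$
\mathbb E\,g_n(x+v_\sigma)\le g_n(x)\qquad\text{for all }x\in\mathbb R^n\text{ and all }\|v\|_\infty\le2e^n.\tag{2}
$$

*Consequently, it is randomization valid under Assumptions 1–4.*

We fix this $A$ from now on. Although Theorem 1(b) excludes proper priors, they can come arbitrarily close.

**Corollary 2.** *Under the conditions of Theorem 2, let $\eta>0$. The proper prior with density proportional to $g_n(x)\exp\{-\eta\|x\|_1/(2ne^n)\}$ satisfies $\mathbb E_{\theta,x}B_\Pi(\theta)\le e^\eta$ for all $\theta,x,\Pi$. Its posterior for $\theta$ is within a factor $e^{\pm\eta}$ of that from the entropy prior.*

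### 4.3 Bernstein–von Mises Theorem

A constant prior is also valid, but it learns nothing. The next two theorems show that the entropy prior learns at the best possible precision. With $p:=p_{x^{(n)}}$, define

$$
\ell_n:=\gamma*\Phi'(p),\qquad J_n:=\int_{\{p>\varepsilon\}}\frac{(p')^2}{p+\varepsilon},\qquad V_n:=\int(\ell_n')^2\,dF_n,
$$

$$
\mu_n:=\theta^*-(nJ_n\Sigma)^{-1}\sum_{i=1}^nw_i\,\ell_n'(x_i^{(n)}).
$$

Let $\phi(\cdot\,;\mu,\Omega)$ denote the Gaussian density.

**Theorem 3** (Bernstein–von Mises). *Under Assumptions 1–3 and 5–7, we have $V_n\le J_n$ and $\liminf J_n>0$. The posterior from the entropy prior satisfies*

$$
\int\Big|\frac{\Pi(d\theta\mid a,y)}{d\theta}-\phi\{\theta;\mu_n,(nJ_n\Sigma)^{-1}\}\Big|\,d\theta\overset p\to0.
$$

*Along any subsequence on which $V_n/J_n\to\rho\in[0,1]$,*

$$
\sqrt{nJ_n}\,(\mu_n-\theta^*)\overset d\to\operatorname{Normal}(0,\rho\,\Sigma^{-1}).
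$$

*Hence the equal-tailed $1-\alpha$ credible interval for any nonzero linear function of $\theta$ has randomization coverage at least $1-\alpha-o(1)$.*

The Fisher information of a distribution $F$ is

$$
I(F):=\sup_{\zeta\in C_c^1(\mathbb R)}\Big\{-\int(2\zeta'+\zeta^2)\,dF\Big\}\in(0,\infty].
$$

It equals $\int(f')^2/f$ when $F$ has an absolutely continuous density $f$, and it is infinite otherwise (Huber, 1981, Chapter 4).

**Theorem 4.** *In the setting of Theorem 3, suppose $F_n\to F$ weakly.*

*(a) We have $\liminf J_n\ge I(F)$.*

*(b) If $I(F)<\infty$ and $\sup_z|F_n(z)-F(z)|=o(n^{-1/8})$, then $J_n\to I(F)$ and $V_n\to I(F)$. The credible intervals then have limiting coverage exactly $1-\alpha$, and*

$$
\sqrt n\,(\mu_n-\theta^*)\overset d\to\operatorname{Normal}\big[0,\{I(F)\Sigma\}^{-1}\big].
$$

The rate in (b) holds almost surely for populations sampled independently from $F$. The limiting covariance is the information bound for an analyst who knows $F$ up to location. Under Assumption 4, Theorems 3 and 4 also hold for the proper priors of Corollary 2 with any $\eta=\eta_n\to0$.

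### 4.4 Theory Example

Take the constant effect model and complete randomization with treated proportion $\pi\in(0,1)$. Then $\Sigma=\pi(1-\pi)$.

BRI with the difference-in-means statistic $s_\Delta$ has asymptotic variance $\operatorname{Var}(F)/\{n\pi(1-\pi)\}$ (Huch et al., 2025, Section 4.3). Theorem 4 replaces $\operatorname{Var}(F)$ by $1/I(F)$. This is strictly smaller unless $F$ is Gaussian. It is half as large for Laplace outcomes and remains finite for Cauchy outcomes.

In this setting there is also a simpler valid prior with explicit constants. Write $S(x):=\sum_i(x_i-\bar x)^2$.

**Proposition 2.** *Suppose $\Theta$ lies in an interval of length $D$. Let $\lambda_0>0$ be such that*

$$
m:=4n\pi(1-\pi)\big(\beta-\lambda_0D^2/2\big)-2\ge2.
$$

*Then $g(x):=\int_0^{\lambda_0}\lambda^{m/2-1}e^{-\lambda S(x)/2}\,d\lambda$ is randomization valid.*

This prior is a Gaussian outcome model with a flat prior on the mean and a truncated power prior on the precision. Its likelihood is

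$$
L(\theta)\propto S_\theta^{-m/2}\Pr(\chi^2_m\le\lambda_0S_\theta),\qquad S_\theta:=S(y-s_\Delta a)+n\pi(1-\pi)(\theta-s_\Delta)^2.
$$

For example, $n=1000$, $\pi=1/2$, and $\lambda_0D^2=1/4$ give $m\approx729$. The Student kernel $S_\theta^{-m/2}$ is then centered at $s_\Delta$ and is about 17% wider than the usual one. Validity holds for every population, Gaussian or not.

## 5 Discussion

Under additive effects and exchangeable assignment, Bayes' rule, exact randomization validity, and asymptotic efficiency are compatible. The assignment mechanism still cancels from the posterior. It acts earlier, by determining which priors satisfy (1).

The results have three main limits.

First, they assume the treatment effect model, as do confidence sets obtained by inverting Fisher's test. We claim no guarantee for an average effect under unmodeled heterogeneity.

Second, the finite-sample guarantee concerns Bayes factors and the sets of Corollary 1. Ordinary equal-tailed credible intervals, which are typically shorter, are justified only asymptotically.

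Third, the entropy prior depends on $n$ and on the measurement scale, and its constants were chosen for a short proof. Its main term dominates the correction only at sample sizes far beyond practice. Proposition 2 is usable at ordinary sample sizes but is not efficient. Finding an efficient valid prior with practical constants remains open, as does the case of arbitrary unit-specific assignment probabilities.

## Appendix A: Proofs of Theoretical Results

We use three published results. For functions, $\|\cdot\|$ denotes the $L^2(\mathbb R)$ norm.

**Permanent inequality** (Bristiel and Caputo, 2024, Corollary 1.14). A nonnegative $n\times n$ matrix $M$ with rows $M_i$ satisfies $\operatorname{perm}(M)\le\max\{1,n!/n^{n/r}\}\prod_i\|M_i\|_r$ for every $r\ge1$. Taking $r=1/t$ and $M_{ij}=e^{tc_{ij}}$ gives, for every real array $(c_{ij})$ and $0<t\le\beta$,

$$
\mathbb E\exp\Big\{t\sum_ic_{i\sigma(i)}\Big\}\le\prod_i\Big(\frac1n\sum_je^{c_{ij}}\Big)^t.\tag{3}
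$$

**Martingale inequality** (Pinelis, 1994, Theorem 3.5). Let $\xi$ be the final value of a martingale that starts at zero in a separable Hilbert space. Suppose its increments have norms bounded by constants whose squares sum to at most $B^2$. Then $\Pr(\|\xi\|\ge t)\le2e^{-t^2/(2B^2)}$. Integrating this bound gives

$$
\mathbb Ee^{\lambda\|\xi\|^2}\le1+\frac{4\lambda B^2}{1-2\lambda B^2}\le e^{8\lambda B^2}\qquad\text{if }0\le\lambda B^2\le\tfrac14.\tag{4}
$$

**Combinatorial central limit theorem** (Hoeffding, 1951). If $\sum_ic_i=\sum_jd_j=0$, then $\sum_ic_id_{\sigma(i)}$ has mean zero and variance $(n-1)^{-1}\sum_ic_i^2\sum_jd_j^2$. Its standardized version is asymptotically Gaussian if the ratio of $\max_{i,j}c_i^2d_j^2$ to this variance tends to zero.

### A.1 Proofs of Proposition 1 and Corollary 1

Under $(\theta,x)$, we have $L(\theta)=g_\theta(x)$ and $L(\theta')=g_{\theta'}\{x+\tau_\theta(a)-\tau_{\theta'}(a)\}$. Point masses $\Pi$ show that (a) implies (b), and Tonelli's theorem gives the converse. Markov's inequality shows that (b) implies (c).

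Assume (c), and let $Z:=L(\theta')/L(\theta)$. For $0<r<1$ and every $k$,

$$
(\mathbb EZ^r)^k\le1+\int_1^\infty t^{-1/r}\,dt=\frac1{1-r}.
$$

Hence $\mathbb EZ^r\le1$. Fatou's lemma as $r\uparrow1$ gives (b).

For the corollary, the posterior has density $1/B_\Pi$ with respect to $\Pi$. So $\{B_\Pi\ge1/\alpha\}$ has posterior probability at most $\alpha$. Coverage follows from Markov's inequality. For a sequence of experiments, the pooled Bayes factor at the true $\theta$ is a $\Pi$-mixture of nonnegative supermartingales that start at one. Ville's maximal inequality gives simultaneous coverage. ∎

### A.2 Proof of Theorem 1

Write $H(\theta,x):=g_\theta(x)$. Condition (1) becomes

$$
\sum_a\mathrm P(a)\,H(\theta+\delta,x-\delta a)\le H(\theta,x)\qquad(\theta,\ \theta+\delta\in\Theta).\tag{5}
$$

(a) The left side of (5) is maximized at $\delta=0$, so $\partial_\theta H=\pi^\top\nabla_xH$. Thus $g(z):=H(\theta,z-\theta\pi)$ does not depend on $\theta$. Now (5) reads $\mathbb Eg\{z-\delta(a-\pi)\}\le g(z)$. Its second derivative at $\delta=0$ gives the trace inequality.

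(b) Suppose $g_\theta$ is integrable, and take $\theta'=\theta+\delta\ne\theta$. Integrating (5) over $x$ gives $\int g_{\theta'}\le\int g_\theta$. Exchanging $\theta$ and $\theta'$ gives the reverse inequality. Both instances of (5) are therefore equalities for almost every $x$.

Let $\chi$ be the characteristic function of $a$. Taking Fourier transforms of the two equalities yields $\widehat g_\theta(\xi)=|\chi(\delta\xi)|^2\,\widehat g_\theta(\xi)$. Since $\widehat g_\theta$ is nonzero near the origin, $|\chi|=1$ near the origin. This forces $\operatorname{Var}(a)=0$, a contradiction.

(c) Let $\mathcal V$ be the span of the vectors $(1,-a)$ with $\mathrm P(a)>0$, and let $k:=\dim\mathcal V$. Let $\kappa$ be the smallest positive value of $\mathrm P(a)$. Fix a coset of $\mathcal V$, and let $m\ge0$ be the infimum of $H$ on it. For $z$ in this coset, (5) gives

$$
H(z)-m\ge\kappa\,[H\{z+\delta(1,-a)\}-m]
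$$

for every $\delta\in\mathbb R$ and every possible $a$. Any two points $z,z'$ of the coset are joined by $k$ such steps, so $H(z)-m\ge\kappa^k\{H(z')-m\}$. Taking the infimum over $z$ gives $H(z')=m$. The line $\{(\theta,y-\theta a):\theta\in\mathbb R\}$ lies in one coset, so $L$ is constant. ∎

### A.3 Proof of Lemma 1

In this subsection and the next, $C$ and $c$ denote positive universal constants that may change from line to line. Write

$$
p:=p_x,\qquad P:=p_{x+v_\sigma},\qquad s^2:=s^2(v),\qquad\psi:=\min\{\Psi(p),1\}.
$$

If $s=0$, then $v$ is constant and the claim follows from shift invariance. So assume $s>0$. Note that $b\ge c$, because $\beta\ge1/2$ and $\varepsilon\le10^{-1/40}$.

**Step 1: Tangents of $\Psi$.** Let $\mathcal Q$ be the set of finite mixtures of translates of $\gamma$. Every $q\in\mathcal Q$ satisfies $\|q\|^2\le\|q\|_\infty\le C/\varepsilon$. For bounded, compactly supported $f\ge0$, define

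$$
\Lambda(q,f):=\int\{(q+\varepsilon)\log(1+f)-2\varepsilon f\}.
$$

Calculus shows that $\Phi(t)=\max_{f\ge0}\{(t+\varepsilon)\log(1+f)-2\varepsilon f\}$, with maximizer $(t-\varepsilon)_+/(2\varepsilon)$. Hence $\Lambda(q,f)\le\Psi(q)$.

With $f_q:=(q-\varepsilon)_+/(2\varepsilon)$, we have $\Lambda(P,f_q)=\Psi(q)+\int\Phi'(q)(P-q)$. Since $\Phi'$ is nondecreasing with Lipschitz constant $1/(2\varepsilon)$,

$$
0\le\Psi(P)-\Lambda(P,f_q)\le\frac{\|P-q\|^2}{4\varepsilon}.\tag{6}
$$

Steps 2 and 3 prove that, for every nonrandom $q\in\mathcal Q$ and $0<t\le\beta$,

$$
\mathbb E\exp\{nt\Lambda(P,f_q)\}\le\exp\big[nt\{\Psi(p)-c\,\varepsilon^{10}s^2\psi^2\}\big].\tag{7}
$$

**Step 2: Averaging one tangent.** Put

$$
f:=f_q,\qquad\bar f(z):=\frac1n\sum_jf(z+v_j),\qquad\ell:=\gamma*\log(1+f),\qquad\bar\ell:=\gamma*\log(1+\bar f).
$$

Smoothing on the logarithmic scale follows Eggermont and LaRiccia (1995). By Jensen's inequality,

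$$
\exp\{\ell(x_i+v_j)-\bar\ell(x_i)\}\le\int\gamma(z-x_i)\,\frac{1+f(z+v_j)}{1+\bar f(z)}\,dz.
$$

The right side averages to one over $j$. So (3), with $c_{ij}=\ell(x_i+v_j)$, gives

$$
\mathbb E\exp\Big\{t\sum_i\ell(x_i+v_{\sigma(i)})\Big\}\le\exp\Big\{t\sum_i\bar\ell(x_i)\Big\}.
$$

The two sums equal $n\int P\log(1+f)$ and $n\int p\log(1+\bar f)$, respectively. Since $\int\bar f=\int f$, we obtain

$$
\mathbb E\exp\{nt\Lambda(P,f)\}\le\exp\big[nt\{\Lambda(p,\bar f)-\varepsilon\Gamma\}\big],\tag{8}
$$

where

$$
\Gamma:=\int\Big[\log\{1+\bar f(z)\}-\frac1n\sum_j\log\{1+f(z+v_j)\}\Big]dz.
$$

**Step 3: A lower bound on $\Gamma$.** Since $1\le1+f\le C\varepsilon^{-2}$, strong concavity of the logarithm gives

$$
\Gamma\ge c\,\varepsilon^4\,\frac1{n^2}\sum_{j,k}\|f(\cdot+v_j-v_k)-f\|^2.
$$

Fix $\omega>0$. For every $z$,

$$
\sum_{k\in\mathbb Z}q(z+k\omega)\le\Big(\frac{2\varepsilon}{\omega}+1\Big)\frac{K(0)}{\varepsilon}\le\frac{C}{\min(\omega,\varepsilon)}.
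$$

Because $f>0$ requires $q>\varepsilon$, the sequence $f_k:=f(z+k\omega)$ has at most $N:=C/\{\varepsilon\min(\omega,\varepsilon)\}$ nonzero terms. Each nonzero term is followed by a zero within $N$ steps. Cauchy–Schwarz then gives $f_k^2\le N\sum_l(f_{l+1}-f_l)^2$, and so $\sum_kf_k^2\le N^2\sum_l(f_{l+1}-f_l)^2$. Integrating over $z\in[0,\omega)$ yields

$$
\|f(\cdot+\omega)-f\|^2\ge c\,\varepsilon^4\min(\omega^2/\varepsilon^2,1)\,\|f\|^2.
$$

Therefore $\varepsilon\Gamma\ge c\,\varepsilon^9s^2\|f\|^2$.

If $\Lambda(p,\bar f)\le\Psi(p)/2$, then (7) follows from (8), since $\Gamma\ge0$ and $\Psi(p)\ge\psi^2$. Otherwise,

$$
\Psi(p)/2<\Lambda(p,\bar f)\le\int p\bar f\le C\varepsilon^{-1/2}\|f\|.
$$

Then $\|f\|^2\ge c\,\varepsilon\psi^2$, so $\varepsilon\Gamma\ge c\,\varepsilon^{10}s^2\psi^2$. Now (7) follows from (8) and $\Lambda(p,\bar f)\le\Psi(p)$.

**Step 4: Small perturbations.** Take $q:=\mathbb EP\in\mathcal Q$ and $\xi:=P-q$. The function $\varrho(t,t'):=\min(|t-t'|/\varepsilon,1)$ is a metric, and

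$$
\|\gamma(\cdot-t)-\gamma(\cdot-t')\|\le C\varepsilon^{-1/2}\varrho(t,t').
$$

By the definition of $s^2$, some coordinate $v_*$ of $v$ satisfies $\sum_jr_j^2\le ns^2$, where $r_j:=\varrho(v_j,v_*)$. Relabel $v$ so that $r_1\ge\dots\ge r_n$.

Write $\iota:=\sigma^{-1}$, so that $P=n^{-1}\sum_j\gamma(\cdot-x_{\iota(j)}-v_j)$. Reveal $\iota(1),\iota(2),\dots$ in order, and consider the Doob martingale of $\xi$. Given the past, the completions for two different values of $\iota(j)$ are in bijection by exchanging $\iota(j)$ with some $\iota(k)$, $k>j$. Such an exchange changes $P$ in norm by at most

$$
Cn^{-1}\varepsilon^{-1/2}(r_j+r_k)\le2Cn^{-1}\varepsilon^{-1/2}r_j.
$$

The $j$th martingale increment obeys the same bound. We may thus take $B^2=Cs^2/(n\varepsilon)$ in (4).

Let $\lambda:=nb/(4\varepsilon^2)$, so that $\lambda B^2\le Cs^2\varepsilon^{-3}$. There is a universal $c_0>0$ such that $\lambda B^2\le1/4$ whenever $s^2\le c_0\varepsilon^3$. In that case, (6) and Hölder's inequality with $b=(1-\varepsilon)\beta$ give

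$$
\mathbb Ee^{nb\Psi(P)}\le\big\{\mathbb Ee^{n\beta\Lambda(P,f_q)}\big\}^{1-\varepsilon}\big\{\mathbb Ee^{\lambda\|\xi\|^2}\big\}^{\varepsilon}.
$$

By (7) and (4), the right side is at most

$$
G_n(x)\exp\{-cn\varepsilon^{10}s^2\psi^2+Cs^2\varepsilon^{-2}\}.
$$

**Step 5: Large perturbations.** Suppose $s^2>c_0\varepsilon^3$. We use Maurey's sampling argument (Pisier, 1981). Let $m:=\lceil\sqrt n\rceil$. Let $\mathcal N\subset\mathcal Q$ consist of all averages of $m$ functions, with repetition, from $\{\gamma(\cdot-x_i-v_j)\}_{i,j}$. This set is nonrandom, and $|\mathcal N|\le n^{2m}$.

For fixed $\sigma$, average $m$ independent uniform draws from the $n$ components of $P$. The mean squared distance of this average from $P$ is at most $\|\gamma\|^2/m$. Hence some $q\in\mathcal N$ has $\|P-q\|^2\le C/(\varepsilon m)$. By (6) and (7),

$$
\begin{aligned}
\mathbb Ee^{nb\Psi(P)}&\le e^{Cn/(\varepsilon^2m)}\sum_{q\in\mathcal N}\mathbb Ee^{nb\Lambda(P,f_q)}\\
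&\le G_n(x)\exp\{-cn\varepsilon^{10}s^2\psi^2+C\sqrt n\,\varepsilon^{-2}\log n\}.
\end{aligned}
$$

The last term in the exponent is at most $Cs^2\sqrt n\,\varepsilon^{-5}\log n$, and so is the error term in Step 4. Finally, $n\varepsilon^{10}=n^{3/4}$ and $\sqrt n\,\varepsilon^{-5}=n^{5/8}$. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

By Lemma 1, there is a universal $n_0$ such that, for all $v\in\mathbb R^n$,

$$
\mathbb EG_n(x+v_\sigma)\le G_n(x)\exp\{-n^{2/3}s^2(v)\}\qquad\text{if }n\ge n_0\text{ and }\Psi(p_x)\ge1.\tag{9}
$$

Now let $\|v\|_\infty\le2e^n$, and write $s^2:=s^2(v)$ and $R:=40e^n$. Call $x$ *clustered* if some interval of length $8e^n$ contains eight of its coordinates.

**The correction term.** Fix an 8-tuple. Let $z\in\mathbb R^5$ have first coordinate $1$ and remaining coordinates $(x_{i_{2k-1}}-x_{i_{2k}})/R$. Let $Z\in\mathbb R^5$ have first coordinate $0$ and remaining coordinates $(v_{\sigma(i_{2k-1})}-v_{\sigma(i_{2k})})/R$. The tuple contributes $|z|^{-1}$ to $u_n(x)$ and $|z+Z|^{-1}$ to $u_n(x+v_\sigma)$.

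We have $|z|\ge1$ and $|Z|^2\le1/25$. The law of $Z$ is invariant under changing the sign of any one coordinate. Its last four coordinates are therefore uncorrelated, and they have a common variance $\varsigma^2\ge\varepsilon^2s^2/R^2$.

Let $\vartheta$ be the angle between $z$ and $Z$. The Legendre polynomials $\mathsf P_k$, which are bounded by one in absolute value on $[-1,1]$, give the expansion

$$
\frac1{|z+Z|}=\sum_{k\ge0}\frac{(-|Z|)^k\,\mathsf P_k(\cos\vartheta)}{|z|^{k+1}}.
$$

The odd terms have mean zero. The term $k=2$ has mean

$$
\frac{3\,\mathbb E\langle Z,z/|z|\rangle^2-\mathbb E|Z|^2}{2|z|^3}\le\frac{3\varsigma^2-4\varsigma^2}{2|z|^3}=-\frac{\varsigma^2}{2|z|^3}.
$$

The even terms with $k\ge4$ sum to at most $|Z|^2/(24|z|^3)$, which has mean $\varsigma^2/(6|z|^3)$. Thus

$$
\mathbb E|z+Z|^{-1}\le|z|^{-1}-\frac{\varsigma^2}{3|z|^3}.
$$

It follows that $\mathbb Eu_n(x+v_\sigma)\le u_n(x)$ for every $x$. If $x$ is clustered, then at least one of the at most $n^8$ tuples has $|z|^2\le1.16$. In that case

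$$
u_n(x)-\mathbb Eu_n(x+v_\sigma)\ge c\,n^{-9}e^{-2n}s^2.\tag{10}
$$

**Combining the terms.** There are three cases.

1. Suppose $x$ is not clustered. Every interval of length $2\varepsilon$ then contains at most seven coordinates of $x+v_\sigma$. Hence $p_{x+v_\sigma}\le7K(0)/(n\varepsilon)\le\varepsilon$, because $7K(0)<8.7<n^{19/20}$. So $G_n(x+v_\sigma)=1\le G_n(x)$, and (2) holds.

2. Suppose $n\ge n_0$ and $\Psi(p_x)\ge1$. By (9), both terms of $g_n$ satisfy (2).

3. Otherwise $x$ is clustered, and either $n<n_0$ or $\Psi(p_x)<1$. Since $\Psi(p_x)\le\|p_x\|^2/(4\varepsilon)\le C\varepsilon^{-2}$ always holds, both possibilities give $G_n(x)\le Ce^n$. Lemma 1 and the bound $e^{ts^2}-1\le s^2e^t$ for $t\ge0$ give
$$
\mathbb EG_n(x+v_\sigma)-G_n(x)\le Ce^ns^2\exp(Cn^{5/8}\log n)\le Ce^{2n}s^2.
$$
By (10), the correction term decreases in mean by at least $cAn^{-9}e^{3n}s^2$. This exceeds the increase above for all $n\ge10$ once $A$ is a sufficiently large universal constant.

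This proves (2). Under Assumption 3, $a$ has the same law as $a_\sigma$, where $\sigma$ is independent of $a$. Condition on $a$ and apply (2) to $v=\tau_\theta(a)-\tau_{\theta'}(a)$, which is allowed by Assumption 4. This gives (1), and hence validity.

For Corollary 2, the modified density is integrable because $g_n$ is bounded. The quantity $\|y-\tau_\theta(a)\|_1$ varies by at most $2ne^n$ over $\theta$. Every likelihood ratio therefore changes by a factor in $[e^{-\eta},e^\eta]$, and both claims follow. ∎

### A.5 Proof of Theorem 3

Write $x:=x^{(n)}$, $p:=p_x$, and $\ell:=\ell_n$. Constants may now depend on $w$, $\Sigma$, and $d$.

Conditionally on its unordered entries, $a$ is a uniform permutation of a fixed list. It suffices to treat every deterministic sequence of lists with $\Sigma_n\to\Sigma$. Indeed, the conclusions then hold uniformly over lists with $|\Sigma_n-\Sigma|\le\eta_n$, for any $\eta_n\to0$. By Assumption 5, such lists have probability tending to one if $\eta_n$ decreases slowly enough.

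**Step 1: Deterministic facts.** We have $\|\Phi'(p)\|_\infty\le C/\varepsilon$ and $\|\Phi'(p)\|_1\le1/(2\varepsilon)$. Hence

$$
\|\ell^{(k)}\|_\infty+\|\ell^{(k)}\|_1\le C\varepsilon^{-k-1}\qquad(k\le3).\tag{11}
$$

The function $\Phi'(p)$ is Lipschitz, with derivative $\varphi:=1\{p>\varepsilon\}\,p'/(p+\varepsilon)$ almost everywhere, and $\ell'=\gamma*\varphi$. Integration by parts and Jensen's inequality give

$$
\int\ell'\,dF_n=-\int p'\,\Phi'(p)=0,\qquad\int\ell''\,dF_n=-\int p'\varphi=-J_n,\qquad V_n\le\int p\varphi^2\le J_n.\tag{12}
$$

In particular, $J_n\le C\varepsilon^{-3}$.

Let $\tilde p:=\max(p,\varepsilon)+\varepsilon$, so that $J_n=\int(\tilde p')^2/\tilde p$ and $|\tilde p-p|\le2\varepsilon$. For $\zeta\in C_c^1$,

$$
J_n\ge\int(2\zeta\tilde p'-\zeta^2\tilde p)=-\int(2\zeta'+\zeta^2)\,\tilde p.
$$

If $F_n\to F$ weakly along a subsequence, the right side tends to $-\int(2\zeta'+\zeta^2)\,dF$. Along that subsequence, therefore,

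$$
\liminf J_n\ge I(F).\tag{13}
$$

Every probability distribution has $I(F)>0$, so tightness gives $\liminf J_n>0$.

Tightness also gives an interval of fixed length $T$ on which $p$ has mass at least $1/2$. By Jensen's inequality, $\Psi(p)\ge T\,\Phi\{1/(2T)\}\to\infty$.

**Step 2: Local expansion.** Let $\delta:=\theta-\theta^*$, and let $x^\delta$ have coordinates $x_i-\delta^\top w_i$. Shift invariance gives $L(\theta)=g_n(x^\delta)$. By (6), with $q=p$,

$$
n\{\Psi(p_{x^\delta})-\Psi(p)\}=\sum_i\{\ell(x_i-\delta^\top w_i)-\ell(x_i)\}+O\big(n\|p_{x^\delta}-p\|^2/\varepsilon\big).
$$

Consider $|\delta|\le n^{-1/4}$, and put $U:=n^{-1}\sum_iw_i\gamma'(\cdot-x_i)$. Taylor's theorem in $L^2$ gives $\|p_{x^\delta}-p-\delta^\top U\|\le C|\delta|^2\varepsilon^{-5/2}$. The permutation variance formula gives $\mathbb E\|U\|^2\le C\varepsilon^{-3}/n$. Uniformly in $\delta$, the remainder above is thus at most

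$$
n|\delta|^2\,O_p\big(\varepsilon^{-4}n^{-1}+\varepsilon^{-6}n^{-1/2}\big)=n|\delta|^2\,o_p(1).
$$

By (11), the sum equals

$$
-\delta^\top\sum_iw_i\ell'(x_i)+\frac12\delta^\top\Big\{\sum_i\ell''(x_i)w_iw_i^\top\Big\}\delta+O(n|\delta|^3\varepsilon^{-4}).
$$

By (12), the matrix in braces has mean $-nJ_n\Sigma_n$. Its entries have standard deviation $O(\sqrt n\,\varepsilon^{-3})=o(n)$. Also, $|\delta|\varepsilon^{-4}\le n^{-3/20}$.

Define $h:=\sqrt{nJ_n}\,\delta$ and $\Delta_n:=-(nJ_n)^{-1/2}\sum_iw_i\ell'(x_i)$. Then $\Delta_n$ has mean zero and covariance $\frac n{n-1}(V_n/J_n)\Sigma_n$, so it is tight. Since $b\to1$ and $\liminf J_n>0$,

$$
\log\frac{G_n(x^\delta)}{G_n(x)}=h^\top\Delta_n-\frac12h^\top\Sigma h+o_p(1)(1+|h|^2),\tag{14}
$$

uniformly over $|\delta|\le n^{-1/4}$.

**Step 3: Total variation.** The posterior is proportional to the measure

$$
(nJ_n)^{d/2}\,\frac{G_n(x^\delta)+Ae^{5n}u_n(x^\delta)}{G_n(x)}\,\Pi(d\theta).
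$$

The factor $(nJ_n)^{d/2}$ grows at most polynomially. The part involving $u_n$ has vanishing total mass, because $u_n\le1$ and $\Psi(p)\to\infty$.

Next consider $|\delta|>n^{-1/4}$. Let $v^\delta$ have coordinates $-\delta^\top w_j$. The function $\delta\mapsto s^2(v^\delta)$ is nondecreasing along rays from the origin. It is at least $2\delta^\top\Sigma_n\delta$ whenever all $|\delta^\top(w_j-w_k)|\le1$. Hence $s^2(v^\delta)\ge cn^{-1/2}$ on this region for large $n$. By (9), the part involving $G_n$ has expected mass at most $(nJ_n)^{d/2}\exp(-cn^{1/6})\to0$ there.

The remaining region $|\delta|\le n^{-1/4}$ expands to $\mathbb R^d$ in the coordinate $h$. On it, the prior density converges uniformly to its value $\varpi>0$ at $\theta^*$. By (14), tightness of $\Delta_n$, and domination by a Gaussian function, the $L^1$ distance between the remaining density in $h$ and

$$
\varpi\exp\big(h^\top\Delta_n-h^\top\Sigma h/2\big)
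$$

tends to zero in probability. The integral of this function is bounded away from zero. Normalizing shows that the posterior of $h$ approaches $\operatorname{Normal}(\Sigma^{-1}\Delta_n,\Sigma^{-1})$ in total variation. This is the first claim.

**Step 4: Coverage.** We have $\sqrt{nJ_n}(\mu_n-\theta^*)=\Sigma^{-1}\Delta_n$. Suppose $V_n/J_n\to\rho$. If $\rho=0$, then $\Delta_n\to0$ in mean square. If $\rho>0$, the summands of $\Delta_n$ are uniformly $O(\varepsilon^{-2}n^{-1/2})=o(1)$. The combinatorial central limit theorem and the Cramér–Wold device then give $\Delta_n\overset d\to\operatorname{Normal}(0,\rho\Sigma)$.

For a nonzero $e\in\mathbb R^d$, the credible interval for $e^\top\theta$ has endpoints

$$
e^\top\mu_n\pm\{z_{1-\alpha/2}+o_p(1)\}\Big(\frac{e^\top\Sigma^{-1}e}{nJ_n}\Big)^{1/2}.
$$

Its coverage tends to $\Pr(\sqrt\rho\,|N|\le z_{1-\alpha/2})\ge1-\alpha$, where $N$ is standard Gaussian. Every subsequence has a further subsequence on which $V_n/J_n$ converges, which completes the proof. ∎

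### A.6 Proof of Theorem 4

Part (a) is (13). For (b), let $\kappa_n:=\sup_z|F_n(z)-F(z)|$, so that $\kappa_n=o(\varepsilon^5)$. Integration by parts gives $|\int\zeta\,d(F_n-F)|\le\kappa_n\|\zeta'\|_1$ for $\zeta\in C_c^1$. By (11) and (12),

$$
J_n=-\int\ell''\,dF+O(\kappa_n\varepsilon^{-4}),\qquad V_n=\int(\ell')^2\,dF+O(\kappa_n\varepsilon^{-5}).
$$

Integration by parts and Cauchy–Schwarz give $(\int\ell''\,dF)^2\le I(F)\int(\ell')^2\,dF$. Therefore

$$
J_n\le\big[I(F)\{V_n+o(1)\}\big]^{1/2}+o(1).
$$

Since $V_n\le J_n$, this yields $\limsup J_n\le I(F)$. With (a), we get $J_n\to I(F)$. The same inequality then yields $\liminf V_n\ge I(F)$. Hence $V_n\to I(F)$, and Theorem 3 applies with $\rho=1$. ∎

### A.7 Proof of Proposition 2

We verify $\mathbb Eg(x-\delta a)\le g(x)$ for $|\delta|\le D$. By shift invariance, assume $\bar x=0$. Then

$$
S(x-\delta a)=S(x)-2\delta\sum_ix_i(a_i-\pi)+n\pi(1-\pi)\delta^2.
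$$

Apply (3) with exponent $\beta$, followed by Hoeffding's lemma in each row. This gives

$$
\mathbb E\exp\Big\{\lambda\delta\sum_ix_i(a_i-\pi)\Big\}\le\exp\Big\{\frac{\lambda^2\delta^2S(x)}{8\beta}\Big\}.
$$

Put $t:=\lambda\delta^2/(4\beta)$, $t_0:=\lambda_0D^2/(4\beta)$, $M:=2\beta n\pi(1-\pi)$, and $\lambda':=\lambda(1-t)$. The hypothesis on $m$ implies $t\le t_0<1/2$ and $m/2+1=M(1-2t_0)$. The bound above becomes

$$
\mathbb Ee^{-\lambda S(x-\delta a)/2}\le e^{-Mt}\,e^{-\lambda'S(x)/2}.
$$

The map $\lambda\mapsto\lambda'$ is increasing from $(0,\lambda_0)$ into itself, with derivative $1-2t$. Since $m\ge2$,

$$
-\log\{(1-t)^{m/2-1}(1-2t)\}\le\frac{(m/2+1)\,t}{1-2t}\le Mt.
$$

Thus $e^{-Mt}\lambda^{m/2-1}\,d\lambda\le(\lambda')^{m/2-1}\,d\lambda'$. Integrating over $\lambda\in(0,\lambda_0)$ proves the claim. ∎

## Appendix B: Extensions

The following extensions concern validity only.

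### B.1 Stratified Designs

Suppose the units form strata of sizes $n_k\ge10$, and the design is invariant under permutations within each stratum. Assignment probabilities and the function $\tau_\theta$ may differ across strata, with $|\tau_\theta|\le e^{n_k}$ in stratum $k$. Then the product of the stratum-level entropy priors is valid. To see this, permute the strata independently, condition on $a$, and apply (2) to each factor.

### B.2 Covariates

Let $g$ be the entropy prior, the product prior of Section B.1, or the prior of Proposition 2. Let $\nu$ be any probability distribution on $\mathbb R^n$ that depends only on pretreatment covariates. Then

$$
\tilde g(x):=\int g(x-r)\,\nu(dr)
$$

is valid whenever $g$ is. This follows by applying (1) at $x-r$ and integrating over $r$. The vector $r$ may consist of the values of a regression function under any proper Bayesian model, such as a linear model, a Gaussian process, or a sum of trees. The finite-sample guarantee holds whether or not that regression model is correct.
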